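# A Short Proof of the VC Dimension Bound for Product Unit Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The weights of a product unit are real exponents, so a network of such units does not depend polynomially on its parameters. Schmitt showed that with $W$ weights and one hidden layer of $h$ product units, the Vapnik-Chervonenkis (VC) dimension on nonnegative inputs is nevertheless at most $(hW)^2+8hW\log(3W)$. His proof rests on bounds for the number of connected components of sets defined by exponential equations. We give a direct proof from one elementary lemma and Bézout's inequality for polynomials. It counts no components and uses neither Sard's theorem nor Morse theory. It also halves the leading term, and it extends to feedforward networks of product and sigmoidal units.

## 1 Introduction

Durbin and Rumelhart (1989) proposed the product unit as a neuron that can learn which powers of its inputs to multiply. Since the exponents are unrestricted, the VC dimension bounds for polynomially parameterized classes (Goldberg and Jerrum, 1995) do not apply. The basic result for these networks is Theorem 1 of Schmitt (2000), which gives the bound $(hW)^2+8hW\log(3W)$ for one hidden layer. A broader study is Schmitt (2002).

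Schmitt splits the weight space into $3^h$ parts and applies results of Karpinski and Macintyre (1997) and Anthony and Bartlett (1999) to each. Three separate arguments stand behind these results.

1. Dichotomies are bounded by numbers of connected components of solution sets. This goes back to Warren (1968) and uses Sard's theorem to put the sets in general position.
2. Components are bounded by numbers of regular solutions of systems of equations, through a critical point argument.
3. Regular solutions are bounded by the theorem of Khovanskii (1980, 1991). The recent direct proof by Lotz and Natarajan (2026) uses Sard's theorem, the classification of compact curves, and a reduction to proper maps.

Here a single lemma does the work of all three. We choose one weight vector for each dichotomy and move these finitely many points along curves. After each move, a definite fraction of them satisfies a new common equation. In the end the remaining points are distinct regular solutions of one polynomial system, and Bézout's inequality counts them.

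Several ingredients are borrowed. Replacing an exponential by a variable and its defining equation by a Jacobian, at the price of doubling degrees, is Khovanskii's idea. Our lemma is a variant of his form of Rolle's theorem, and it uses the standard vector field of that argument (see Lotz and Natarajan, 2026). Bates and Sottile (2011) follow such curves to compute solutions numerically. The use of small levels $\pm\varepsilon$, and of only $W$ examples at a time, comes from Warren and from Karpinski and Macintyre. Our contribution is to stop each trajectory as soon as one of several functions becomes small, much as one walks to a vertex in linear programming. This rule preserves the dichotomies, keeps the trajectories bounded, and reduces general position to avoiding countably many real numbers.

Section 2 fixes the model and states the classical facts we use. The proofs are in Section 3, and Section 4 has some closing remarks.

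## 2 Product Unit Networks and Systems of Equations

A *product unit* with weights $w_1,\dots,w_p$ maps its inputs to $x_1^{w_1}\cdots x_p^{w_p}$. As in Schmitt (2000), the inputs lie in $\mathbb R^+=[0,\infty)$, and the output is $0$ if some input is $0$. A *linear unit* outputs $w_0+w_1x_1+\dots+w_px_p$. A *sigmoidal unit* applies $\sigma(z)=1/(1+e^{-z})$ to this sum. Biases count as weights.

A network accepts an input if its output is at least $1/2$. Each choice of weights thus induces a *dichotomy* of a finite set $S$ of inputs into accepted and rejected ones. The set is *shattered* if all $2^{|S|}$ dichotomies occur, and the *VC dimension* is the largest size of a shattered set. In a network with one hidden layer we take the output unit to be linear, since a sigmoidal or threshold output unit gives the same dichotomies after a shift of the bias. We write $\log$ for the binary logarithm.

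A *system* is a tuple $f=(f_1,\dots,f_N)$ of real analytic functions on $\mathbb R^N$. Its Jacobian determinant is denoted by $J(f)$. A point is *regular* for $f$ if $J(f)$ does not vanish there. We use two textbook facts.

**Bézout's inequality.** If $f_1,\dots,f_N$ are polynomials of degrees at most $d_1,\dots,d_N$, then for each $c\in\mathbb R^N$ the equation $f=c$ has at most $d_1\cdots d_N$ regular solutions (see Bochnak et al., 1998, Section 11.5).

**Trajectories.** An analytic vector field on $\mathbb R^N$ has a unique maximal trajectory starting at each point, and this trajectory is analytic. If its forward half stays in a compact set, it is defined for all positive times.

## 3 Upper Bounds

We begin with one hidden layer. The second expression below is Schmitt's bound.

**Theorem 1.** *A network with $W$ weights and one hidden layer of $h$ product units has, on inputs from $\mathbb R^+$, VC dimension at most*
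$$\tfrac12(hW)^2+3hW\log(9W)\;\le\;(hW)^2+8hW\log(3W).$$

The proof repeatedly exchanges the last function of a system for another one, by means of the following lemma.

**Lemma 2.** *Let $f=(f_1,\dots,f_N)$ be a system. Let $G$ be a finite set of analytic functions on $\mathbb R^N$, one of which has the same zeros as $J(f)$. Let $X$ be a finite set of points at which no member of $G$ vanishes. Then there are a function $g$, which belongs to $G$ or is a quadratic polynomial, a subset $Y\subseteq X$ with $|Y|\ge |X|/(2|G|+2)$, and a map $p\mapsto p^*$ from $Y$ to $\mathbb R^N$ such that:*

*(a) all points $p^*$ give the same value of $g$ and are regular for $(f_1,\dots,f_{N-1},g)$;*

*(b) the values of $f_1,\dots,f_{N-1}$ and the signs of the members of $G$ are the same at $p^*$ as at $p$;*

*(c) if $f_N$ is constant on $X$, the map is injective.*

*Proof.* Let $G'$ consist of $G$ and the polynomial $R-\|x\|^2$, with $R$ so large that this polynomial is positive on $X$. Expanding the determinant along its last row gives an analytic vector field $\xi$ with
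$$\xi\cdot\nabla g=J(f_1,\dots,f_{N-1},g)\qquad\text{for every analytic } g. \tag{1}$$
Let $\gamma_p$ be the trajectory of $\xi$ with $\gamma_p(0)=p$. By (1), the functions $f_1,\dots,f_{N-1}$ are constant along $\gamma_p$, and $f_N$ has derivative $J(f)$.

An analytic function on an interval is constant or has isolated critical points, so it has at most countably many critical values. We can therefore choose $\varepsilon>0$ such that, for all $p\in X$ and $g\in G'$, we have $\varepsilon<|g(p)|$ and neither $\varepsilon$ nor $-\varepsilon$ is a critical value of $g\circ\gamma_p$.

Follow $\gamma_p$ until the first time $T_p>0$ at which some $g\in G'$ equals $\pm\varepsilon$, and put $p^*=\gamma_p(T_p)$. Such a time exists. Otherwise the trajectory would stay for all positive times in the compact set
$$\{x:\ \|x\|^2\le R,\ \ |g(x)|\ge\varepsilon\text{ for all }g\in G\}.$$
This is impossible, because there $f_N$ is bounded while its derivative $J(f)$ is bounded away from zero.

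There are at most $2|G|+2$ stopping conditions $g=\pm\varepsilon$. Take the most frequent one and let $Y$ consist of the points that it stops. Then (a) follows from (1) and the choice of $\varepsilon$. No member of $G$ vanishes between $p$ and $p^*$, which gives (b).

For (c), suppose that $p$ and $p'$ have the same image, with $T_p\ge T_{p'}$. Uniqueness of trajectories gives $p'=\gamma_p(T_p-T_{p'})$. Since $J(f)$ does not vanish between $p$ and $p^*$, the function $f_N\circ\gamma_p$ is strictly monotone on $[0,T_p]$. Hence $f_N(p)=f_N(p')$ forces $p=p'$. □

*Proof of Theorem 1.* We bound the number $r$ of dichotomies induced on inputs $s_1,\dots,s_m$. The lemma first turns representatives of the dichotomies into solutions of one system, and then makes that system polynomial. Put $q=hW$, and note that $q\ge W\ge2$.

Choose one weight vector for each dichotomy, and let $X\subseteq\mathbb R^W$ be the set of these $r$ vectors. Lower the threshold slightly from $1/2$ to a value $c$, so that their dichotomies are unchanged and none of their outputs on $s_1,\dots,s_m$ equals $c$. As a function of the weights, the output on $s_i$ minus $c$ is
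$$F_i=v_0-c+\sum_j v_j\,e^{L_{ij}},\qquad L_{ij}=\sum_l w_{jl}\ln s_{il}.$$
Here $j$ runs over the hidden units that receive no zero from $s_i$, and $l$ runs over the inputs of unit $j$.

Between applications of the lemma, the functions in our system will be given as polynomials in the coordinates and the exponentials $e^{L_{ij}}$. *Degree* refers to this representation. Thus $F_i$ has degree at most $2$. Since the $L_{ij}$ are linear, differentiation neither raises the degree nor introduces a new exponential.

*Stage 1: Finding a common system.* Start with the system $f$ of the $W$ coordinate functions. We exchange them one at a time, maintaining three properties:

- all points of $X$ are regular for $f$;
- every function inserted so far is constant on $X$;
- the sign vectors of $(F_1,\dots,F_m)$ at the points of $X$ are distinct and contain no zero.

In each round, move a coordinate function not yet exchanged to the last position and apply Lemma 2 with
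$$G=\{J(f),F_1,\dots,F_m\}.$$
Replace the last function by $g$, and $X$ by $\{p^*:p\in Y\}$. The three properties persist by (a) and (b). In particular the points $p^*$ are distinct, so $|X|$ shrinks by a factor of at most $2m+4$. After $W$ rounds, $X$ consists of regular points on which all of $f$ is constant.

*Stage 2: Removing the exponentials.* Suppose that $e^{L}$ occurs in the current system $(f_1,\dots,f_N)$. Replace it everywhere by a new variable $t$, obtaining functions $\tilde f_\nu(x,t)$, and form the system
$$\tilde f=(\tilde f_1,\dots,\tilde f_N,\;te^{-L}).$$
Lift each $p\in X$ to $(p,e^{L(p)})$. Then $\tilde f$ is constant on the lifted points. These points are also regular: a vector annihilated by the differential of $te^{-L}$ is tangent to the graph $t=e^{L(x)}$, and on this graph $\tilde f_\nu=f_\nu$.

The gradient of $te^{-L}$ is $e^{-L}(-t\nabla L,\,1)$. Hence $J(\tilde f)=e^{-L}P$, where $P$ is the determinant with rows
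$$\nabla\tilde f_1,\ \dots,\ \nabla\tilde f_N,\ (-t\nabla L,\,1).$$
Only the other exponentials of the system occur in $P$. Apply Lemma 2 to $\tilde f$ and the lifted points with $G=\{P\}$, replace $te^{-L}$ by $g$, and let $X$ be the set of points $p^*$. By (a) and (b), $X$ again consists of regular points on which the system is constant. By (c), $|X|$ has shrunk by a factor of at most $4$. One exponential has disappeared, and we repeat until none is left.

*Counting.* Call a round *cheap* if it belongs to Stage 1 and inserts one of the $F_i$. Call every other round of either stage *costly*. Only cheap rounds bring new exponentials into the system, at most $h$ each. If there are $a$ cheap rounds, there are therefore at most $(W-a)+ha\le q$ costly ones.

Assign the degree bound $2$ to the initial coordinate functions and to the $F_i$. Let $D$ be one plus the sum of the degree bounds in the system at the start of a round. Initially $D=2W+1\le3W$, and a cheap round leaves $D$ unchanged. A costly round inserts $J(f)$, $P$, or a quadratic polynomial. Each of these can be assigned the bound $D$, so $D$ at most doubles. By Bézout's inequality the final set $X$ satisfies
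$$|X|\le 2^W\prod_{j=0}^{q-1}(2^j\cdot3W).$$
On the other hand, $|X|\ge r\,(2m+4)^{-W}4^{-q}$. Together these give
$$r\le 2^{q^2/2}\,(12W)^q\,(4m+8)^W. \tag{2}$$

Finally, let $M=q^2/2+3q\log(9W)$ and $m=\lfloor M\rfloor+1$. Since $\log(9W)\le3q$, we have
$$4m+8\le38q^2+12\le(7q)^2\le(7W)^{2h}.$$
So (2) yields $r\le2^{q^2/2}(588W^3)^q\le2^M<2^m$, and no set of $m$ inputs is shattered. The comparison with Schmitt's bound follows from $(9W)^3\le(3W)^8$. □

With $n$ input units we have $W\le h(n+1)+1$, which gives the following form of the bound.

**Corollary 3.** *A network with $n$ inputs from $\mathbb R^+$ and one hidden layer of $h$ product units has VC dimension at most $\frac12(h^2(n+1)+h)^2+3(h^2(n+1)+h)\log(9h(n+1)+9)$.*

The same two stages also handle networks of any depth.

**Theorem 4.** *Consider a feedforward network with $W\ge2$ weights and $k$ units, each sigmoidal or a product unit, in which the product units receive only values from $\mathbb R^+$. Let $k'$ be the number of sigmoidal units that feed a product unit, and put $q=(k+k')W$. Then the VC dimension is at most $q^2/2+3q\log(13kW)$.*

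*Proof.* We first specify the functions that take the place of the exponentials. Number the units so that connections go forward, and fix an input $s_i$. Delete the product units that output zero, a property that does not depend on the weights. Each remaining unit has a positive output $y_j=e^{z_j}$ or $y_j=\sigma(z_j)$, analytic in the weights. For a product unit, $z_j$ is the weighted sum of the logarithms of its inputs.

List the $y_j$ in order, and insert $\ln y_j$ directly after $y_j$ for each of the $k'$ sigmoidal units. Call these at most $k+k'$ functions the *basic functions* of $s_i$. Degree now refers to polynomials in the coordinates and the basic functions. The three kinds of basic function $e^{z_j}$, $\sigma(z_j)$ and $\ln\sigma(z_j)$ have the respective gradients
$$y_j\nabla z_j,\qquad y_j(1-y_j)\nabla z_j,\qquad(1-y_j)\nabla z_j.$$
By induction on $j$, both $z_j$ and the entries of $\nabla z_j$ are polynomials in the weights and the basic functions of earlier units, of degrees at most $j+1$ and $3j-2$ respectively. So differentiation raises degrees by at most $3k$. Moreover, the gradient of a basic function involves only itself and earlier members of its list.

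Stage 1 is unchanged, with $F_i$ again the output on $s_i$ minus $c$. In Stage 2 we run backwards through the list of each $s_i$ whose $F_i$ was inserted. When a basic function $u$ is replaced by $t$, we append a function $\varphi$ as follows.

| $u$ | $\varphi$ | $\nabla\varphi$, up to a positive factor |
|---|---|---|
| $e^{z_j}$ | $te^{-z_j}$ | $(-t\nabla z_j,\ 1)$ |
| $\sigma(z_j)$ | polar angle of $((1-t)e^{z_j},\ t)$ | $(-t(1-t)\nabla z_j,\ 1)$ |
| $\ln\sigma(z_j)$ | $t-\ln\sigma(z_j)$ | $(-(1-y_j)\nabla z_j,\ 1)$ |

The vector in the second row always has a positive coordinate, so its angle, taken in $(-\pi/2,\pi)$, is analytic everywhere. In each row $\varphi$ is constant on the graph $t=u$, and the vector in the last column has degree at most $3k$ and does not involve $u$. We use this vector as the last row of $P$. The round then proceeds as before and removes $u$.

If there are $a$ cheap rounds, there are at most $(W-a)+(k+k')a\le q$ costly ones. For a system with degree bounds $d_\nu$, put $D=6k+\sum_\nu(d_\nu+3k)$. Initially all $d_\nu$ equal $2$ and $D\le11kW$. The function inserted in a costly round can be assigned the bound $D-3k$, so again $D$ at most doubles. Hence (2) holds with $44kW$ in place of $12W$.

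Let $M=q^2/2+3q\log(13kW)$ and $m=\lfloor M\rfloor+1$. Since $\log(13kW)\le3q$, we obtain $(4m+8)^W\le(49W^2)^q$ as before. Now $44\cdot49\le13^3$ gives $r\le2^M<2^m$. □

For these general networks Schmitt (2000, Theorem 5) sketches the bound $(kW)^2+11kW\log(18k^2W)$. Theorem 4 implies that bound when $k'\le(\sqrt2-1)k$, in particular for purely sigmoidal networks. For larger $k'$ it gives the same order of growth, but its leading constant can be as large as $2$.

## 4 Conclusions

We have obtained Schmitt's bound for one hidden layer of product units, with smaller constants, by moving finitely many weight vectors until Bézout's inequality applies to them. One stopping rule both selects the relevant examples and removes the exponentials, so the topology of the solution sets never has to be examined. The quadratic term $(hW)^2$ comes solely from the doubling of degrees in the costly rounds. Lowering the order of the bound by this method would require slower growth at that step.
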